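\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\defn}{\coloneqq}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\tm}{\mathsf{time}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\diff}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
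\newtheorem{definition}{Definition}

\title{Optimal Acceleration for Discrete Diffusion Models\\ under Minimal Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform discrete diffusion model generates $d$ tokens from an alphabet of size $q$ by repeatedly evaluating a learned score. For general targets, published guarantees require a number of evaluations at least linear in $d$, which is no better than generating one token at a time. We give a training-free sampler that reaches total variation error $\veps$ for \emph{every} distribution on $[q]^d$ with $\sqrt{qd}\,\mathrm{polylog}(qd/\veps)$ score evaluations in expectation. The only hypothesis is that the score entropy loss is polynomially small. We also prove that, under the same hypothesis, any sampler needs $\wt\Omega(\sqrt{qd})$ evaluations whenever $2\le q\le d$. This determines the query complexity of uniform diffusion in both the length and the alphabet size, up to logarithmic factors.
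\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Diffusion models produce data by undoing a noising process, and most of their running time goes into evaluations of a learned score function. How many evaluations are needed when nothing is known about the data is therefore a central question of their theory.

For Gaussian noise, the question now has an answer. \citet{benton} obtained a bound nearly linear in the dimension $d$. \citet{licai} showed that acceleration is possible with neither structural assumptions on the target nor higher-order score estimates, reaching $\wt O(d^{5/4}/\sqrt\veps)$ iterations at high accuracy. \citet{ccdr} made the dependence on $\veps$ polylogarithmic. Very recently, \citet{settling} and \citet{wangzhang} reduced the cost to $\wt O(\sqrt d)$ for polynomially accurate scores, which matches the lower bound of \citet{xunprice}.

For discrete data such as text, the picture is far less complete. Discrete diffusion models \citep{austin,campbell,lou} are attractive because one network evaluation can update many tokens, whereas an autoregressive model spends one evaluation per token. For general targets, however, the published theory does not show any saving.
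\begin{itemize}
\item \emph{Masked diffusion.} When noise erases tokens, nearly $d$ evaluations are necessary in the worst case \citep{ccl,chenwang}.
\item \emph{Uniform diffusion.} When noise replaces tokens by random symbols, the general upper bounds are linear in $d$ \citep{chenying,dmitriev}. \citet{chenwang} showed that $\wt\Theta(\sqrt d)$ evaluations are necessary and sufficient for one family, namely random empirical measures on the Boolean cube. Their algorithm relies on the single critical noise level of such a measure.
\end{itemize}
Table~\ref{table:comparison} summarizes the upper bounds. They leave the following question open:
\begin{center}
\emph{Can uniform diffusion sample every distribution with far fewer evaluations than tokens,\\ and what is the optimal number?}
\end{center}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
Sampler & Evaluations for TV error $\veps$ & Target distribution\\
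\hline
Uniformization \citep{chenying} & $d$ & arbitrary, $q=2$\\
\hline
$\tau$-leaping \citep{dmitriev} & $d/\veps^2$ & arbitrary\\
\hline
\citet{chenwang} & $\sqrt d$ (constant $\veps$) & random empirical measure, $q=2$\\
\hline
\textbf{This paper} & $\sqrt{qd}$ & arbitrary\\
\hline
\end{tabular}
\caption{Guarantees for uniform diffusion on $[q]^d$ with accurate scores, up to logarithmic factors. The last row is optimal for $q\le d$ by Theorem~\ref{thm:lower}.\label{table:comparison}}
\end{table}

\subsection{Contributions}

We show that the optimal number is $\wt\Theta(\sqrt{qd})$ for all $2\le q\le d$. The main result, Theorem~\ref{thm:main}, is the upper bound. It holds for an arbitrary target and measures the error against the target itself. It counts every evaluation, and not only parallel rounds.

The Gaussian samplers of cost $\wt O(\sqrt d)$ predict the probability flow ODE by high-order extrapolation. A finite state space has no such smooth trajectory. Our sampler does not follow the reverse process at all. It is a Markov chain on noise levels and strings, designed so that probability flow is conserved, and it rests on three ideas.
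\begin{itemize}
\item \emph{Flights.} A process with known rates can run for a long random time without queries. Its effect on the distribution is accounted for exactly by adjusting the rate at which the run is started. That rate can be computed at the starting point.
\item \emph{Nested anchors.} The known rates come from scores at a geometric ladder of noisier copies of the current string. At each level, the error of these guesses is offset by the noise separating the copy from the string. Every level then costs $\wt O(\sqrt{qd})$.
\item \emph{Depleted noise.} Undoing a wrong token change is expensive, especially at low noise. We therefore merge all coarse levels into one flight. This is made possible by giving the noise in the anchors a small, explicitly known bias.
\end{itemize}

\subsection{Other related work}

\paragraph*{Faster discrete samplers.}
Higher-order solvers for discrete diffusion improve the dependence on the step size under regularity conditions \citep{ren}. Speculative methods reduce the number of parallel rounds while keeping the total work at least linear \citep{anari}; see \citet{kouwang} for lower bounds on rounds in the Gaussian setting.

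\paragraph*{Origins of the techniques.}
The flight identity is the resolvent equation, used in the spirit of the stopping constructions of \citet{rost}. Correcting a known dynamics by a state-dependent rate built from $\mathcal L^*\rho/\rho$ is the principle of the Restore sampler \citep{restore}. Telescoping over levels comes from multilevel Monte Carlo \citep{giles} and from chaining. Charging score increments to a monotone information quantity follows \citet{benton}, and \citet{settling} and \citet{wangzhang} obtain their square root by applying Cauchy--Schwarz to such a bound. Our lower bound adapts the codebook of hidden size of \citet{xunprice} and \citet{chenwang}; only its dependence on $q$ is new.

\subsection{Notation}

Let $[q]=\{1,\dots,q\}$. The string $y^{i\to c}$ is $y$ with its $i$-th symbol set to $c$. We write $z^\pm=\max\{\pm z,0\}$, and $\clip_\theta$ is the projection onto $[-\theta,\theta]$. The norm $\|\nu\|$ of a signed measure is the total mass of $|\nu|$, so that $\TV(\nu,\nu')=\frac12\|\nu-\nu'\|$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and tildes hide logarithmic factors.

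\subsection{Organization}

Section~\ref{sec:problem} defines the model, and Section~\ref{sec:result} gives the sampler and the two theorems. Section~\ref{sec:analysis} proves the upper bound from a sequence of lemmas, and Section~\ref{sec:discussion} lists what remains open. The lemmas are proved in Appendix~\ref{app:lemmas} and the lower bound in Appendix~\ref{app:lower}.

\section{Problem formulation}
\label{sec:problem}

\subsection{Preliminaries}

\paragraph*{Forward process.}
Let $X\sim\mu$ take values in $[q]^d$, where $q\ge2$. Starting from $Y_0=X$, each coordinate jumps to each other symbol at rate one, independently of the other coordinates. The kernel of one coordinate is
\[
K_t(b,c)=e^{-qt}\mathbf 1\{b=c\}+1/\Gamma_t,\qquad \Gamma_t\defn q/(1-e^{-qt})\ge q .
\]
We also write $K_t(x,y)=\prod_iK_t(x_i,y_i)$, and we denote the law of $Y_t$ by $p_t$.

\paragraph*{Reverse process.}
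The time reversal of $(Y_t)$ jumps from $y$ to $y^{i\to c}$ at a rate given by the score.
\begin{definition}
For $i\in[d]$ and $c\ne y_i$, the score is
\begin{equation}\label{eq:score}
s^\star_t(y)_{i,c}\defn\frac{p_t(y^{i\to c})}{p_t(y)}
=\bE\bigg[\frac{K_t(X_i,c)}{K_t(X_i,y_i)}\,\bigg|\,Y_t=y\bigg]\in[1/\Gamma_t,\Gamma_t].
\end{equation}
\end{definition}
The forward equation reads $\partial_t\log p_t(y)=\sum_{i,c}(s^\star_t(y)_{i,c}-1)$. Here and below, such sums run over $c\ne y_i$.

\subsection{Assumptions}

\paragraph*{Score function estimation.}
One \emph{evaluation} at $(t,y)$ returns all entries of a fixed positive estimate $s_t(y)$, as one forward pass of a network does. We measure its accuracy by the score entropy loss used in training \citep{lou},
\[
\veps_t^2\defn\bE\sum_{i,c}\Big(s^\star_t\log\frac{s^\star_t}{s_t}-s^\star_t+s_t\Big)(Y_t)_{i,c}.
\]
Given $\veps\in(0,1/2]$, set $\delta\defn\veps/(8qd)$ and $T\defn q^{-1}\log(8d/\veps)$. Then
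\begin{equation}\label{eq:ends}
\TV(p_\delta,\mu)\le\frac\veps8,\qquad \TV\big(p_T,\mathsf{Unif}([q]^d)\big)\le\frac\veps8,\qquad \int_\delta^T\Gamma_t\diff t\le2\log\frac{8d}\veps .
\end{equation}

\begin{assumption}\label{assu:score}
We have $\veps_\score^2\defn\int_\delta^{2T}\veps_t^2\diff t\le(\veps/(qd))^{C_\score}$, where $C_\score$ is a sufficiently large absolute constant.
\end{assumption}

We project every entry of $s_t$ onto $[1/\Gamma_t,\Gamma_t]$, which can only decrease the loss.

\paragraph*{Target data distribution.}
No assumption is made on $\mu$.

\section{Main results}
\label{sec:result}

\subsection{Accelerated sampler}
\label{sec:sampler}

\paragraph*{Parameters.}
Let $n\defn\sqrt{qd}$, $m\defn\lceil\log_4(qd)\rceil$ and $\ell\defn C_0\log(qd/\veps)$, where $C_0$ is a large absolute constant. At time $t$, write
\[
\Gamma\defn\Gamma_t,\quad B\defn n\Gamma,\quad \tau_j\defn\frac{4^{-j}}{8\Gamma},\quad \kappa\defn1-(q-1)\tau_0\ge\frac78,\quad J\defn\min\{j\ge0:\tau_j\le1/n\}.
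\]
For $\tau\le1/(8q)$, let $\sigma(\tau)\in[\tau,2\tau]$ be the time at which $K_\sigma(1,2)=\tau$.

A state of the sampler consists of $t\in(\delta,T)$ and $y\in[q]^d$. When $J\ge1$, it also contains the marks and ages described next. In that case $\tau_J>1/(4n)$ and $8\Gamma<n$.

\paragraph*{Marks and anchors.}
A \emph{mark} on coordinate $i$ is a target symbol other than $y_i$, and a coordinate carries at most one mark. The marks form nested sets $M_0\supseteq\dots\supseteq M_m$. The \emph{anchor} $a_j$ is obtained from $y$ by setting each coordinate marked in $M_j$ to its target.

A \emph{slot} is a pair $e=(i,b)$ with $b\ne a_{0,i}$. It stands for the change of coordinate $i$ from $b$ to $a_{0,i}$, and we identify a mark on $i$ with the slot $(i,y_i)$. Let $N$ be the set of slots on unmarked coordinates. Let $S_j\supseteq M_j\cup N$ be the set of slots on coordinates with $a_{j,i}=a_{0,i}$. For $e=(i,b)$, define
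\begin{equation}\label{eq:slot-score}
s(e)\defn\begin{cases}s_t(y)_{i,b},&e\in N,\\ 1/s_t(y)_{i,a_{0,i}},&e\in M_0,\end{cases}
\qquad\qquad \wh s_j(e)\defn s_{t+\sigma(\tau_j)}(a_j)_{i,b},\quad e\in S_j .
\end{equation}
In both cases $s(e)$ estimates $p_t(y^{i\to b})/p_t(y^{i\to a_{0,i}})$, and $\wh s_j(e)$ is a guess of this ratio made from $a_j$ alone. Put $\wh s_{-1}=\wh s_{-2}=\infty$ and
\[
A_j\defn1/\wh s_{j-2},\qquad F_j\defn1/s-A_j,\qquad 0\le j\le J .
\]
Thus $A_j$ is a guess of the reverse rate $1/s$, and $F_j$ is its error. For a function $f$ on slots, let
\[
\|f\|_j\defn\frac1{\tau_j}\Big(\sum_{e\in M_j}f(e)^2\Big)^{1/2},\qquad
\|f\|'_j\defn\frac1{\tau_j}\Big(\sum_{e\in M_j\setminus M_{j+1}}f(e)^2\Big)^{1/2}.
\]
The set $M_j\setminus M_{j+1}$ is determined by $a_j$ and $a_{j+1}$. Hence
\[
\Lambda_j\defn\ell^2\Big(jB+\sum_{l=1}^{j-1}\|A_{l+1}-A_l\|'_{l-1}\Big),\qquad1\le j\le J,
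\]
depends only on $t$ and $a_0,\dots,a_{j-1}$.

Given $(t,y)$, the levels are \emph{drawn} in increasing order.
\begin{itemize}
\item At level $0$, each coordinate independently receives each of its $q-1$ possible marks with probability $\tau_0$, and no mark with probability $\kappa$.
\item At level $j\ge1$, if $j\le J$, first draw an \emph{age} $u_j\in\mathbb R$ with density $\zeta_j(u)=\frac12\Lambda_je^{-\Lambda_j|u|}$. Then keep each $e\in M_{j-1}$ in $M_j$ independently with probability $\lambda_j(e)/\lambda_{j-1}(e)$.
\end{itemize}
Here, with $u_*\defn1/(8B)$,
\[
\lambda_j\defn\tau_j-\clip_{u_*}(u_j)\,A_j\quad\text{for }1\le j\le J,\qquad \lambda_j\defn\tau_j\quad\text{otherwise}.
\]
Since $A_j\le\Gamma$, we have
\begin{equation}\label{eq:lambda}
|\lambda_j-\tau_j|\le\min\{1/(8n),\tau_j/2\},\qquad\lambda_j-\lambda_{j+1}\ge\tau_j/8 .
\end{equation}

\paragraph*{Dynamics with fixed anchors.}
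To \emph{execute} a mark on $i$ is to set $y_i=a_{0,i}$ and delete the mark. To \emph{fill} a slot $(i,b)\in N$ at level $j$ is to set $y_i=b$ and add a mark with target $a_{0,i}$ to $M_0,\dots,M_j$. Neither executing a mark of $M_j$ nor filling at level $j$ changes $a_0,\dots,a_j$.

Let $F(e)$ be a function of $e$, $s(e)$ and $a_0,\dots,a_j$. The \emph{$F$-dynamics at level $j$} executes each $e\in M_j$ at rate $F^+(e)/\lambda_j(e)$ and fills each $e\in N$ at rate $s(e)F^-(e)/\kappa$. Its net effect will be expressed through
\[
I[F]\defn\frac1\kappa\sum_{e\in N}s(e)F(e),\qquad O_j[F]\defn\sum_{e\in M_j}\frac{F(e)}{\lambda_j(e)},\qquad O'_j[F]\defn\sum_{e\in M_j\setminus M_{j+1}}\frac{F(e)}{\lambda_j(e)-\lambda_{j+1}(e)} .
\]

The levels above $J$ correct the error $F_J$. Let $\theta_j\defn n\tau_j$. For each slot, define functions of $r>0$ by $f_J(r)\defn1-rA_J$ and, for $J<j\le m$,
\begin{equation}\label{eq:fg}
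g_j(r)\defn\clip_{\theta_j}\big(f_{j-1}(r)\big),\qquad\gamma_j\defn g_j(\wh s_{j-1}),\qquad f_j(r)\defn g_j(r)-\gamma_j^+\frac r{\wh s_{j-1}}+\gamma_j^- .
\end{equation}
Set $g_{m+1}\defn0$. When the argument is omitted, it is $r=s(e)$; in particular $f_J/s=F_J$.

\paragraph*{Rates.}
Define the following pairs. In each pair, the right-hand quantity will dominate the left-hand one with high probability:
\begin{align*}
h&\defn\sum_{i,c}\big(s_t(y)_{i,c}-1\big),& L_\tm&\defn\ell^2B,\\
U_J&\defn\sum_{l=0}^{J-1}(I-O'_l)[A_{l+1}-A_l]+\sum_{j=1}^J\Lambda_j\,\sgn(u_j),& L_J&\defn(J+1)\Lambda_J,\\
D_0&\defn(O_0-I)[1/s]-h,&\Theta_0&\defn\ell^2\Big(B+\Big(\tau_0^{-1}\sum_{i,c}s_t(y)_{i,c}^2\Big)^{1/2}\Big).
\end{align*}
For $1\le j\le J$, let
\[
D_j\defn O'_{j-1}[A_j-A_{j-1}]+O_j[F_j]-O_{j-1}[F_{j-1}]-\Lambda_j\,\sgn(u_j),\qquad
\Theta_j\defn\Lambda_j+\ell^2\big(\|F_j\|_{j-1}+\|F_{j-1}\|_{j-1}\big).
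\]
For $J<j\le m$, let
\begin{align*}
U_j&\defn(I-O_j)[(g_j-f_j)/s],& L_j&\defn\ell^2\Big(B+\|\gamma_j^+/\wh s_{j-1}\|'_{j-1}+\Big(\frac\Gamma{\tau_j}\sum_{e\in S_{j-1}}\gamma_j(e)^2\Big)^{1/2}\Big),\\
D_j&\defn(O_j-O_{j-1})[g_j/s],&\Theta_j&\defn\ell^2\|g_j/s\|_{j-1}.
\end{align*}

\paragraph*{Sampling procedure.}
In each iteration, the sampler picks one of the moves below with probability proportional to its rate. It stays put if all rates vanish.
\begin{enumerate}
\item \emph{Time flight}, at rate $(L_\tm-h)^+$. Keep $y$ and decrease $t$ at unit speed, stopping with hazard rate $L_\tm(t)$. If $t$ reaches $\delta$, output $y$. Otherwise draw all levels afresh.
\item \emph{Coarse flight}, at rate $(L_J-U_J)^+$. For an exponential time of rate $L_J$, increase all ages at unit speed and run the $A_J$-dynamics at level $J$. Then redraw the levels above $J$.
\item \emph{Fine flight} for $J<j\le m$, at rate $(L_j-U_j)^+$. For an exponential time of rate $L_j$, run the $((g_j-f_j)/s)$-dynamics at level $j$. Then redraw the levels above $j$.
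\item \emph{Single changes} for $J\le j\le m$. Each transition of the $((f_j-g_{j+1})/s)$-dynamics at level $j$ is a move, with its own rate. After it, redraw the levels above $j$.
\item \emph{Refresh} for $0\le j\le m$, at rate $(\Theta_j-D_j)^+$. Redraw the levels $j,\dots,m$.
\end{enumerate}
When $J=0$, moves 2--5 are replaced by the changes $y\to y^{i\to c}$ at rates $s_t(y)_{i,c}$. The sampler starts with a time flight from $t=T$ and a uniformly random $y$. If it has produced no output after $k\defn\lceil n\ell^{C_1}/\veps\rceil$ iterations, where $C_1$ is a large absolute constant, it outputs an arbitrary string.

Flights need no evaluations while they run. The coarse flight uses only $A_J$ and the ages. A fine flight executes marks at rate $\gamma_j^+/(\wh s_{j-1}\tau_j)$ and fills slots at rate $\gamma_j^-/\kappa$. These guesses and the stopping rates $L_j$ depend only on anchors that the flight preserves. An iteration thus costs at most $m+2$ evaluations, however many tokens it changes.

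\subsection{Convergence guarantee}

\begin{theorem}\label{thm:main}
Let $q\ge2$, $d\ge1$ and $\veps\in(0,1/2]$, and let $\mu$ be any distribution on $[q]^d$. Under Assumption~\ref{assu:score}, the law $\wh\mu$ of the output satisfies $\TV(\wh\mu,\mu)\le\veps$. The expected number of score evaluations is at most
\[
C\sqrt{qd}\,\log^C(qd/\veps),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every constant $C\ge3$ there is $c>0$ such that the following holds for all large $d$ and all $2\le q\le d$. Consider any sampler that may evaluate $s_t$ at times $t\in[d^{-C},d^C]$. Suppose that it has total variation error at most $1/10$ for every $\mu$ and every estimate with $\int_{d^{-C}}^{d^C}\veps_t^2\diff t\le d^{-C}$. Then on some such input it makes at least $c\sqrt{qd}/\log^2d$ evaluations in expectation.
\end{theorem}

The theorems have several consequences.
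\begin{enumerate}
\item \emph{Query complexity.} For $q\le d$ and polynomially accurate scores, the complexity of uniform diffusion sampling is $\wt\Theta(\sqrt{qd})$. For a fixed alphabet, this is the same rate as for Gaussian diffusion.
\item \emph{Comparison with masking.} Masked diffusion needs nearly $d$ evaluations in the worst case. The advantage of uniform noise that \citet{chenwang} found on random empirical measures therefore holds for the worst case over all targets.
\item \emph{Role of the vocabulary.} The speedup over token-by-token generation is $\sqrt{d/q}$, so it disappears as $q$ approaches $d$. It is restored by writing each token in binary and learning the scores of the encoded data. The cost is then $\wt O(\sqrt{d\log q})$.
\end{enumerate}

\section{Analysis}
\label{sec:analysis}

We first study an \emph{ideal chain}. It is the sampler with $s_t(y)$ replaced by $s_t^\star(y)$ at the current string; the guesses $\wh s_j$ still use the estimates. Until Step~3, $s(e)$ and all rates refer to this chain.

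\subsection{Preliminaries}

We write $\poly$ for any quantity bounded by $(\ell qd/\veps)^{O(1)}$. All quantities in the rates are at most $\poly$ in absolute value. A quantity is \emph{negligible} if it is at most $\poly\cdot e^{-\ell}$. By the choice of $C_0$, it is then smaller than any prescribed power of $\veps/(qd)$.

\paragraph*{Conservation of flow.}
Both the accuracy and the cost will follow from one measure $\nu$, which plays the role of the expected number of visits to each state.

\begin{lemma}\label{lem:traffic}
Let $P$ be a Markov kernel on $\Omega\sqcup\cY$, where $\cY$ is a finite set of absorbing states. Let $\alpha$ be an initial law, $\beta$ a law on $\cY$, and $\nu$ a finite measure on $\Omega$. If $\|\alpha+\nu P-\nu-\beta\|\le\eta$, then for all $k\ge1$,
\[
\TV(\alpha P^k,\beta)\le\eta+\|\nu\|/k,\qquad\sum_{i=0}^{k-1}\alpha P^i(\Omega)\le\|\nu\|+k\eta .
\]
\end{lemma}

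\paragraph*{The law of the marks.}
Let $\rho_t$ be the law of the state at time $t$ when $y\sim p_t$ and all levels are drawn. We realize it with $y=Y_t$, so that the marks and ages are independent of $X$ given $y$. Expectations refer to this law unless stated otherwise. Multiplying the probabilities of the successive draws shows that $y$ and the levels up to $j$ have joint density
\begin{equation}\label{eq:density}
p_t(y)\cdot\underbrace{\kappa^{\#\{\text{unmarked }i\}}\prod_{l<j}\ \prod_{e\in M_l\setminus M_{l+1}}(\lambda_l-\lambda_{l+1})(e)\prod_{e\in M_j}\lambda_j(e)}_{=:\,\Pi_j}\cdot\prod_{l=1}^{\min\{j,J\}}\zeta_l(u_l).
\end{equation}
We call a law \emph{admissible} if it is generated in the same way, except that each age may have any distribution determined by the earlier anchors and ages. Let $\cF_j$ be generated by $a_0,\dots,a_j$ and the ages of index at most $j+1$. For $e=(i,b)$, put
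\[
\phi(e)\defn\frac{K_t(X_i,b)}{K_t(X_i,a_{0,i})},\qquad I^X[F]\defn\frac1\kappa\sum_{e\in N}\phi(e)F(e).
\]
Then $\phi\ge1/\Gamma$ and $\sum_b\phi(i,b)\le\Gamma$. By \eqref{eq:score}, conditionally on the state,
\begin{equation}\label{eq:tweedie}
\phi(e)\text{ has mean }s(e)\text{ for }e\in N,\qquad1/\phi(e)\text{ has mean }1/s(e)\text{ for }e\in M_0 .
\end{equation}

\begin{lemma}\label{lem:law}
Under every admissible law, the following hold.
\begin{itemize}
\item[(a)] Given $(X,\cF_j)$, the coordinates with $a_{j,i}=a_{0,i}$ are independent as regards $M_j$ and $M_{j+1}$. Such a coordinate is unmarked with weight $\kappa$, and it carries the mark $e\in M_j$ with weight $\phi(e)\lambda_j(e)$. Of the latter weight, $\phi(e)(\lambda_j-\lambda_{j+1})(e)$ corresponds to $e\notin M_{j+1}$. The total weight lies in $[7/8,5/4]$.
\item[(b)] For $\cF_j$-measurable $F$, both $(I^X-O_j)[F]$ and $(I^X-O'_j)[F]$ are, given $(X,\cF_j)$, sums of independent centered terms. Each term is at most $8\max|F|/\tau_j$ in absolute value, and the total variance is $O(\tau_j^{-1}\sum_{S_j}\phi F^2)$.
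\item[(c)] If $F(e)$ depends only on $e$, $s(e)$ and $a_0,\dots,a_j$, then $\bE\,O_j[F]=\bE\,I[F]$ and $\bE\|F\|_j^2\le2\tau_j^{-1}\bE\sum_NsF^2$.
\item[(d)] Fix $\tau\le\tau_{j-1}/2$. Given the levels below $j$, keep each $e\in M_{j-1}$ independently with probability $\tau/\lambda_{j-1}(e)$, and let $a$ be the resulting anchor. Then $(y,a)$ has the law of $(Y_t,Y_{t+\sigma(\tau)})$.
\end{itemize}
\end{lemma}

\paragraph*{The fine corrections.}
Clipping keeps the recursion \eqref{eq:fg} stable.

\begin{lemma}\label{lem:fg}
For $J<j\le m$, the function $g_j$ is $3$-Lipschitz in $\log r$. Moreover, with $z=r/\wh s_{j-1}$, we have $|g_j(r)-\gamma_j|\le6|z-1|$ and $|f_j(r)|\le7|z-1|$.
\end{lemma}

\subsection{Step 1: balancing the flow}

Let $\rho\defn\mathrm dt\otimes\rho_t$ on $(\delta,T)$. Let $R$ be the sum of the rates of all moves, and set $\nu\defn R\rho$. Let $P^\star$ be the kernel of the ideal chain, with outputs as absorbing states. Let $\alpha^\star$ be the law after a time flight from $t=T$ and $y\sim p_T$. The goal of this step is to show that
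\begin{equation}\label{eq:balance}
\|\alpha^\star+\nu P^\star-\nu-p_\delta\|\text{ is negligible.}
\end{equation}
The first lemma lets us remove the positive parts from the rates.

\begin{lemma}\label{lem:envelope}
For every $t$, the expectations of $(|h|-L_\tm)^+$, of each $(|U_j|-L_j)^+$ and of each $(|D_j|-\Theta_j)^+$ are negligible. Moreover, for $1\le j\le J$ and under every admissible law,
\[
V_j\defn\sum_{l=0}^{j-1}(I^X-O'_l)[A_{l+1}-A_l]
\]
satisfies $|V_j|\le\Lambda_j/2$ except with negligible probability.
\end{lemma}

For a move with a possibly signed rate $\mathsf r$ and kernel $\mathsf K$, call $(\mathsf r\rho)\mathsf K-\mathsf r\rho$ its \emph{effect}. The measure $\nu P^\star-\nu$ is the sum of the effects of all moves.

\begin{lemma}\label{lem:effects}
Remove the positive parts from the rates of flights and refreshes. Then the effects are as follows.
\begin{itemize}
\item The time flight has effect $h\rho+p_\delta-\alpha^\star$.
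\item The flight at level $j\ge J$ has effect $U_j\rho$, up to a measure of negligible norm.
\item The single changes at level $j$ have total effect $(I-O_j)[(f_j-g_{j+1})/s]\,\rho$.
\item The refresh at level $j$ has effect $D_j\rho$.
\item At times with $J=0$, the changes $y\to y^{i\to c}$ have total effect $-h\rho$.
\end{itemize}
\end{lemma}

These effects cancel. This is immediate when $J=0$. When $J\ge1$, the fine levels telescope:
\[
\sum_{j>J}U_j+\sum_{j\ge J}(I-O_j)\Big[\frac{f_j-g_{j+1}}s\Big]+\sum_{j>J}D_j=(I-O_J)[F_J].
\]
Since $A_0=0$ and $A_J+F_J=F_0=1/s$, so do the coarse levels:
\[
U_J+(I-O_J)[F_J]+\sum_{j=1}^JD_j=(I-O_0)[1/s]=-h-D_0 .
\]
Adding the level-$0$ refresh and the time flight leaves only $p_\delta-\alpha^\star$. By Lemma~\ref{lem:envelope}, restoring the positive parts changes each effect by a negligible amount. This proves \eqref{eq:balance}.

\subsection{Step 2: controlling the total flow}

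Let $\psi(r)\defn(\sqrt r-1)^2$. We measure the error of the guesses by
\[
\cE_j\defn\bE\sum_{e\in N}\psi\big(s(e)/\wh s_j(e)\big),\qquad W_t\defn\sum_{j=-2}^m\cE_j/\tau_j .
\]
There are at most $n^2$ slots and $\psi(0)=1$, so $\cE_{-1},\cE_{-2}\le n^2$.

\paragraph{Step 2.1: relating the rates to the guess errors.}

\begin{lemma}\label{lem:rate}
At every time with $J\ge1$, we have $\bE R\le\ell^{O(1)}(B+W_t/n)$. At every time with $J=0$, we have $\bE R\lesssim\ell^2B$.
\end{lemma}

\paragraph{Step 2.2: guesses made along the forward process.}
For $(y,a)=(Y_t,Y_{t+\sigma(\tau)})$, define
\[
\Delta(t,\tau)\defn\bE\sum_{i:\,a_i=y_i}\ \sum_{b\ne y_i}\psi\bigg(\frac{s^\star_t(y)_{i,b}}{s_{t+\sigma(\tau)}(a)_{i,b}}\bigg).
\]
Then $\cE_j\le\Delta(t,\tau_j)$ for $j=0$, and by Lemma~\ref{lem:law}(d) also for $j>J$. This quantity can be large at particular times, but it is small on average.

\begin{lemma}\label{lem:budget}
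Let $\tau(t)=c/\Gamma_t$, where $c\in[4^{-m}/8,1/8]$. Under Assumption~\ref{assu:score},
\[
\int_\delta^T\frac{\Delta(t,\tau(t))}{\tau(t)}\diff t\lesssim n^2\ell .
\]
\end{lemma}

\paragraph{Step 2.3: guesses made at depleted anchors.}
For $1\le j\le J$, the age biases the anchor, and $(y,a_j)$ need not be close in law to a pair of forward states. The guess is nevertheless almost as good.

\begin{lemma}\label{lem:depleted}
For $1\le j\le J$, we have $\cE_j\lesssim\ell\big(\Delta(t,\tau_j)+\Delta(t,2\tau_j)+\Gamma/\tau_j\big)$.
\end{lemma}

For these $j$ we have $\Gamma/\tau_j^2\le16n^2\Gamma$. Lemmas~\ref{lem:budget} and~\ref{lem:depleted}, together with \eqref{eq:ends}, therefore give $\int W_t\diff t\le n^2\ell^{O(1)}$, where the integral runs over the times with $J\ge1$. By Lemma~\ref{lem:rate},
\begin{equation}\label{eq:total}
\|\nu\|=\int_\delta^T\bE R\diff t\le n\ell^{O(1)} .
\end{equation}

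\subsection{Step 3: completing the proof}

Let $P$ and $\alpha$ be the kernel and the initial law of the actual sampler. It differs from the ideal chain only in its initial string and in the rates with which it chooses its moves. For a fixed state, each rate is a $\poly$-Lipschitz function of the entries of $s_t(y)$ in $[1/\Gamma,\Gamma]$. This follows from the formulas and Lemma~\ref{lem:fg}. Hence, at every state $\omega$,
\[
R(\omega)\,\|P(\omega,\cdot)-P^\star(\omega,\cdot)\|\le2\sum_{\text{moves}}|\text{actual rate}-\text{ideal rate}|\le\poly\cdot\|s_t(y)-s^\star_t(y)\|_2 .
\]
Each term of the loss is at least $(\sqrt{s_t}-\sqrt{s_t^\star})^2\ge(s_t-s^\star_t)^2/(4\Gamma)$, and $y\sim p_t$ under $\rho_t$. Thus $\|\nu P-\nu P^\star\|\le\poly\cdot\veps_\score$. Also $\|\alpha-\alpha^\star\|\le\veps/4$ by \eqref{eq:ends}. Combining these bounds with \eqref{eq:balance} and Assumption~\ref{assu:score} yields
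\[
\|\alpha+\nu P-\nu-p_\delta\|\le\veps/2 .
\]
By \eqref{eq:total}, we can choose $C_1$ so that $\|\nu\|/k\le\veps/4$. Lemma~\ref{lem:traffic} then shows that the output is within $3\veps/4$ of $p_\delta$, and hence within $\veps$ of $\mu$. It also bounds the expected number of iterations by $\|\nu\|+k\veps/2\le n\ell^{O(1)}$. Each iteration uses at most $m+2$ evaluations, so Theorem~\ref{thm:main} follows. \qed

\section{Discussion}
\label{sec:discussion}

Uniform discrete diffusion can sample any distribution on $[q]^d$ with $\wt O(\sqrt{qd})$ score evaluations, and for $q\le d$ no sampler can do substantially better. Three limitations remain.

First, we require polynomially small score error and have not optimized the exponent. For Gaussian noise, the trade-off between score accuracy and query complexity is known \citep{settling,wangzhang}, and we leave its discrete counterpart open. Second, the polylogarithmic dependence on $1/\veps$ holds for the expected cost. Our worst-case cap is larger by a factor of $1/\veps$. Third, the logarithmic factors are far too large for practical use. It would be interesting to know whether flights with only a few anchors already help on trained language models.

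\appendix

\section{Proof of lemmas for Theorem~\ref{thm:main}}
\label{app:lemmas}

We will use the elementary inequalities
\begin{equation}\label{eq:psi}
\psi(r_1r_2)\le2\psi(r_1)+2r_1\psi(r_2),\qquad r\le2+2\psi(r),\qquad\min\{|r-1|,(r-1)^2\}\le6\psi(r).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:traffic}}

We have $\alpha\le\nu-\nu P+\beta+\xi$ for a measure $\xi$ of mass at most $\eta$. Apply the kernel $\bar P=k^{-1}\sum_{i<k}P^i$. Since $\beta P=\beta$ and the terms in $\nu$ telescope,
\[
\alpha\bar P\le\beta+\nu/k+\xi\bar P .
\]
Hence both $\alpha\bar P(\Omega)$ and $\TV(\alpha\bar P,\beta)$ are at most $\|\nu\|/k+\eta$. The first bound is the second claim. On $\cY$ we have $\alpha P^k\ge\alpha\bar P$, so
$\TV(\alpha P^k,\beta)=\sum_{y\in\cY}(\beta-\alpha P^k)^+(y)\le\TV(\alpha\bar P,\beta)$. \qed

\subsection{Proof of Lemma~\ref{lem:law}}

(a) To include $X=x$ in \eqref{eq:density}, replace $p_t(y)$ by $\mu(x)K_t(x,y)$. Once $\cF_j$ is given, the functions $\lambda_0,\dots,\lambda_{j+1}$, the marks outside $M_j$ and the laws of the ages are fixed. What remains is a product over the coordinates with $a_{j,i}=a_{0,i}$. The factor is $K_t(x_i,a_{0,i})\kappa$ if $i$ is unmarked, and $K_t(x_i,b)\lambda_j(i,b)$ if $y_i=b\ne a_{0,i}$. The next level keeps a mark with probability $\lambda_{j+1}/\lambda_j$. Finally, $\sum_b\phi\lambda_j\le\frac32\Gamma\tau_j\le\frac3{16}$.

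(b) In $(I^X-O_j)[F]$, coordinate $i$ contributes $\kappa^{-1}\sum_b\phi F$ with weight $\kappa$, and $-F(e)/\lambda_j(e)$ with weight $\phi(e)\lambda_j(e)$. Its mean is therefore zero. The bounds on its size and second moment follow from \eqref{eq:lambda}, from $(\sum_b\phi F)^2\le\Gamma\sum_b\phi F^2$, and from $\Gamma\le1/(8\tau_j)$. For $O_j'$, replace $\lambda_j$ by $\lambda_j-\lambda_{j+1}$.

(c) Consider states restricted to the levels up to $j$. Filling $e$ is a bijection from the states with $e\in N$ to those with $e\in M_j$. It preserves $a_0,\dots,a_j$, the ages and $s(e)$. By \eqref{eq:density}, it multiplies the density by
\begin{equation}\label{eq:ratio}
s(e)\lambda_j(e)/\kappa .
\end{equation}
This gives $\bE\,O_j[F]=\bE\,I[F]$. For the second claim, use $\|F\|_j^2\le\frac3{2\tau_j}O_j[F^2]$ and $\kappa\ge7/8$.

(d) For $j\ge2$, the probabilities $\tau/\lambda_{j-1}(e)$ are determined before $M_{j-1}$ is drawn from $M_{j-2}$. The two thinnings thus compose to one thinning of $M_{j-2}$, with probabilities $\tau/\lambda_{j-2}(e)$. Repeating this down to level $0$, we find that each coordinate independently receives each mark with probability $\tau$. \qed

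\subsection{Proof of Lemma~\ref{lem:fg}}

We have $\theta_j\le4^{J-j}$, so $\sum_{j>J}\theta_j\le1/3$. Let $k_j$ be the Lipschitz constant of $g_j$ in $\log r$. Only the region where clipping is inactive matters. Where $|f_J|\le\theta_{J+1}$, we have $|rf_J'(r)|=rA_J\le5/4$, and so $k_{J+1}\le5/4$. For $j>J$, where $|f_j|\le\theta_{j+1}$, definition \eqref{eq:fg} gives $\gamma_j^+r/\wh s_{j-1}\le3\theta_j$. Hence $k_{j+1}\le k_j+3\theta_j$, and $k_j\le3$ for all $j$.

It follows that $|g_j(r)-\gamma_j|\le\min\{1/2,3|\log z|\}\le6|z-1|$. The last claim follows from $f_j(r)=g_j(r)-\gamma_j-\gamma_j^+(z-1)$. \qed

\subsection{Proof of Lemma~\ref{lem:envelope}}

\paragraph{A concentration bound.}
Let $l\ge1$, and let $F$ be a function on $S_{l-1}$ that is determined by $a_0,\dots,a_{l-1}$ and satisfies $|F|\le B\tau_l$. We claim that, under any admissible law and except with probability $O(e^{-\ell})$,
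\begin{equation}\label{eq:conc}
\big|(I^X-O_l)[F]\big|\lesssim\ell\big(B+\|F\|'_{l-1}\big),
\end{equation}
and that the same holds with $O'_l$ in place of $O_l$.

Let $\Sigma=\tau_l^{-1}\sum_{S_{l-1}}\phi F^2$. By Lemma~\ref{lem:law}(b) and Bernstein's inequality, the left-hand side is $O(\sqrt{\ell\Sigma}+\ell B)$ with the stated probability. Now condition on $(X,\cF_{l-1})$, which determines $\Sigma$. By Lemma~\ref{lem:law}(a) and \eqref{eq:lambda}, the square of $\|F\|'_{l-1}$ is a sum of independent terms in $[0,B^2]$, and its mean is at least $\Sigma/40$. The Chernoff lower tail bound gives $\Sigma\lesssim(\|F\|'_{l-1})^2+\ell B^2$ except with probability $e^{-\ell}$. This proves \eqref{eq:conc}.

\paragraph{Flights.}
All quantities are at most $\poly$. By Jensen's inequality, it therefore suffices to write each of $h$ and $U_j$ as the conditional mean, given the state, of a variable that obeys the required bound except with negligible probability.

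For $h$, this variable is $\sum_i(1/K_t(X_i,y_i)-q)$. Given $X$, its terms are independent, centered and bounded by $\Gamma$, and each has variance at most $q\Gamma$. Bernstein's inequality bounds the sum by $O(\ell B)\le L_\tm$.

For the coarse flight, note that $A_1-A_0=0$. For $1\le l<J$, the function $A_{l+1}-A_l$ is determined by $a_0,\dots,a_{l-1}$ and is bounded by $\Gamma\le B\tau_l$. Summing \eqref{eq:conc} gives $|V_j|\le\Lambda_j/2$. By \eqref{eq:tweedie}, $U_J$ is the conditional mean of $V_J+\sum_j\Lambda_j\sgn(u_j)$. On the event $|V_J|\le\Lambda_J/2$, this is at most $L_J$ in absolute value.

For a fine flight, \eqref{eq:tweedie} shows that $U_j$ is the conditional mean of
\[
(I^X-O_j)\Big[\frac{\gamma_j^+}{\wh s_{j-1}}\Big]+\bigg(\sum_{e\in M_j}\frac{\gamma_j^-(e)}{\phi(e)\tau_j}-\frac1\kappa\sum_{e\in N}\gamma_j^-(e)\bigg).
\]
Since $\gamma_j^+/\wh s_{j-1}\le\theta_j\Gamma=B\tau_j$, the bound \eqref{eq:conc} applies to the first term. By Lemma~\ref{lem:law}(a), given $(X,\cF_j)$, the second term is a sum of independent centered terms of size $O(B)$. Its variance is $O(\Gamma\tau_j^{-1}\sum_{S_j}\gamma_j^2)$, because $1/\phi\le\Gamma$ and $q\le\Gamma$. Bernstein's inequality completes the bound by $L_j$.

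\paragraph{Refreshes.}
Given $y$, coordinate $i$ contributes to $(O_0-I)[1/s]$ the value $s_t^\star(y)_{i,c}/\tau_0$ with probability $\tau_0$ for each $c\ne y_i$, and the value $-(q-1)/\kappa$ otherwise. The sum has mean $h$. Its terms are bounded by $B$, and its variance is at most $\tau_0^{-1}\sum_{i,c}s_t^\star(y)_{i,c}^2+2B^2$. Bernstein's inequality applies to $D_0$.

For $1\le j\le J$, condition on $y$, on the levels below $j$ and on $u_j$. Then $D_j+\Lambda_j\sgn(u_j)$ is a sum of independent terms indexed by $e\in M_{j-1}$. The term of $e$ has mean
\[
\frac{(A_j-A_{j-1})+F_j-F_{j-1}}{\lambda_{j-1}}=0
\]
and size $O((|F_j|+|F_{j-1}|)/\tau_{j-1})$. Likewise, for $j>J$, the terms of $D_j$ are independent and centered, and have size $O(|g_j/s|/\tau_{j-1})$. Hoeffding's inequality finishes both cases. \qed

\subsection{Proof of Lemma~\ref{lem:effects}}

A flight or a single change at level $j$ depends only on the levels up to $j$, and it redraws the other levels from their conditional law. It therefore suffices to compute its effect on the density \eqref{eq:density}.

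\paragraph{Single changes.}
Consider the $F$-dynamics at level $j$ and two states paired by filling $e$. Let $\varrho$ and $\varrho'$ be their densities before and after the filling. By \eqref{eq:ratio}, the net flow from the second state to the first is
\[
\varrho'\,\frac{F^+(e)}{\lambda_j(e)}-\varrho\,\frac{s(e)F^-(e)}\kappa=\varrho\,\frac{s(e)F(e)}\kappa=\varrho'\,\frac{F(e)}{\lambda_j(e)} .
\]
Summing over slots, we find that the generator $\mathcal Q$ of the dynamics satisfies
\begin{equation}\label{eq:generator}
\rho\mathcal Q=(I-O_j)[F]\,\rho .
\end{equation}
When $J=0$, the flow into $y$ from each neighbor is $p_t(y)$, and the flow from $y$ to $y^{i\to c}$ is $p_t(y)s^\star_t(y)_{i,c}$. The effect is thus $-h\rho$.

\paragraph{Refreshes.}
The proof of Lemma~\ref{lem:envelope} and the symmetry of $\zeta_j$ show that $D_j$ has mean zero given $y$ and the levels below $j$. These data determine $\Theta_j$. The refresh therefore removes $(\Theta_j-D_j)\rho$ and returns $\Theta_j\rho$.

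\paragraph{Fine flights.}
The rate $L_j$ is constant during the flight, so the landing kernel is $L_j(L_j-\mathcal Q)^{-1}$. By \eqref{eq:generator}, the starting measure is $(L_j-U_j)\rho=\rho(L_j-\mathcal Q)$. The landing measure is thus $L_j\rho$, and the effect is $U_j\rho$.

\paragraph{The coarse flight.}
Let $\partial$ denote differentiation as all ages increase at unit speed. If no age is clipped, then $\partial\lambda_l=-A_l$ for $0\le l\le J$. Hence, for $j\le J$,
\begin{equation}\label{eq:aging}
\partial\log\Pi_j=\sum_{l<j}O'_l[A_{l+1}-A_l]-O_j[A_j].
\end{equation}
Let $\mathcal Q$ be the generator of the $A_J$-dynamics, and define $\bar U$ by $\bar U\rho=\rho\mathcal Q-\partial\rho$. By \eqref{eq:generator}, \eqref{eq:aging} and $\partial\log\zeta_l=-\Lambda_l\sgn(u_l)$, we have $\bar U=U_J$ whenever no age is clipped. Each age is clipped with probability at most $e^{-\ell^2/8}$, and $|\bar U|\le\poly$. So we may replace $U_J$ by $\bar U$ at negligible cost.

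Now fix $t$, the anchors $a_0,\dots,a_J$, and a line of ages $(u_1+w,\dots,u_J+w)$ with $w\in\mathbb R$. On this line, $\rho(w)$ is a finite vector indexed by $y$. It is Lipschitz in $w$, vanishes as $w\to-\infty$, and solves
\[
\partial\rho=\rho(\mathcal Q-L_J)+(L_J-\bar U)\rho .
\]
Let $\mathcal P_{w',w}$ be the transition matrices of $\mathcal Q$. By variation of constants,
\[
L_J\,\rho(w)=\int_{-\infty}^w\big((L_J-\bar U)\rho\big)(w')\,\mathcal P_{w',w}\,L_Je^{-L_J(w-w')}\diff w' .
\]
The right-hand side is the landing density of flights started from $(L_J-\bar U)\rho$. The effect is therefore $\bar U\rho$.

\paragraph{The time flight.}
Let $G(t,t')=\exp(-\int_t^{t'}L_\tm)$ be the probability that a flight from $t'$ survives to $t$. Since $\partial_tp_t=h\,p_t$,
\[
p_t(y)=G(t,T)\,p_T(y)+\int_t^TG(t,t')\,(L_\tm-h)(t',y)\,p_{t'}(y)\diff t' .
\]
The initial flight and the later flights thus together land with density $L_\tm\,p_t(y)$ and produce outputs with law $p_\delta$. Subtracting $\alpha^\star$ and the starting measure $(L_\tm-h)\rho$ gives the claim. \qed

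\subsection{Proof of Lemma~\ref{lem:rate}}

By Lemma~\ref{lem:envelope}, the mean rate of a flight or a refresh is at most twice the mean of the corresponding $L_\tm$, $L_j$ or $\Theta_j$, plus a negligible term. We also have $\bE\sum_{i,c}s_t^\star(y)_{i,c}=d(q-1)\le n^2$. If $J=0$, then $n^2\le8B$, and the claim follows.

Now let $J\ge1$. From $s_t^\star\le\Gamma$ we get $\bE\Theta_0\lesssim\ell^2B$. Since $\sqrt{\Gamma W_t}\le B+W_t/n$, it remains to prove two things:
\begin{itemize}
\item each norm or square root in $\Lambda_j$, $\Theta_j$ and $L_j$, for $j\ge1$, has second moment $O(\Gamma W_t)$;
\item the single changes at each level have mean rate $O(B+W_t/n)$.
\end{itemize}

\paragraph{Coarse levels.}
With $r=s/\wh s_{j-2}$,
\[
sF_j^2=\frac{(r-1)^2}s\le2\psi(r)\,\frac{1+r}s\le4\Gamma\psi(r).
\]
Lemma~\ref{lem:law}(c) gives $\bE\|F_j\|_l^2\lesssim\Gamma\cE_{j-2}/\tau_j\lesssim\Gamma W_t$ for $\max\{0,j-2\}\le l\le j$. This covers all coarse terms, because $\|A_{l+1}-A_l\|'_{l-1}\le\|F_{l+1}\|_{l-1}+\|F_l\|_{l-1}$.

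\paragraph{Fine levels.}
We have $|f_J|=|s/\wh s_{J-2}-1|$. Together with Lemma~\ref{lem:fg} and \eqref{eq:psi}, this gives
\begin{equation}\label{eq:fj}
\bE\sum_N\min\{|f_j|,f_j^2\}\lesssim\tau_jW_t,\qquad J\le j\le m .
\end{equation}
Let $j>J$ and $z=s/\wh s_{j-1}$. Then $g_j^2\le\min\{1,f_{j-1}^2\}$, and $\gamma_j^2\lesssim g_j^2+\psi(z)$ by Lemma~\ref{lem:fg}. Hence $\bE\sum_N(g_j^2+\gamma_j^2)\lesssim\tau_jW_t$. Moreover,
\[
s\,(g_j/s)^2\le\Gamma g_j^2,\qquad s\,(\gamma_j/\wh s_{j-1})^2\le\Gamma z\gamma_j^2\le2\Gamma\big(\gamma_j^2+\psi(z)\big).
\]
Lemma~\ref{lem:law}(c) now bounds $\bE\|g_j/s\|_{j-1}^2$ and $\bE\|\gamma_j^+/\wh s_{j-1}\|_{j-1}^2$ by $O(\Gamma W_t)$. By Lemma~\ref{lem:law}(a), each slot of $S_{j-1}$ lies in $N$ with probability at least $1/2$ given $\cF_{j-1}$. So $\bE\sum_{S_{j-1}}\gamma_j^2\le2\,\bE\sum_N\gamma_j^2$, which handles the last term of $L_j$.

\paragraph{Single changes.}
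By Lemma~\ref{lem:law}(c), their mean rate at level $j$ is $\kappa^{-1}\bE\sum_N|f_j-g_{j+1}|$. We have
\[
|f_j-g_{j+1}|\le\frac{\min\{|f_j|,f_j^2\}}{\theta_{j+1}}+\theta_{m+1}\mathbf 1\{j=m\}.
\]
By \eqref{eq:fj}, the first term contributes $O(W_t/n)$. The second contributes $O(n^3\tau_m)=O(B)$. \qed

\subsection{Proof of Lemma~\ref{lem:budget}}

Let $\pi_{t,i}$ be the conditional law of $Y_{t,i}$ given the other coordinates of $Y_t$. Define
\[
\Phi(\pi)\defn\sum_{b\in[q]}(q\pi_b-1)\log(q\pi_b),\qquad\varphi(t)\defn\sum_{i=1}^d\bE\,\Phi(\pi_{t,i}).
\]
The function $\Phi$ is convex and nonnegative, and it vanishes at the uniform law $\mathsf u$. The entries of $\pi_{t,i}$ are at least $1/\Gamma_t$, so $0\le\varphi(t)\le n^2\log\Gamma_t$.

Fix $i$ and $\sigma>0$, and put $\pi=\pi_{t,i}$, $\wh\pi=\pi_{t+\sigma,i}$ and $z_b=\pi_b/\wh\pi_b$. The Bregman divergence of $\Phi$ is
\[
\mathsf D(\pi,\wh\pi)=\sum_b\big[q\wh\pi_b(z_b\log z_b-z_b+1)+(z_b-1-\log z_b)\big]\ge\sum_b(q\wh\pi_b+1)\psi(z_b).
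\]
Let $\bar\pi$ be the mean of $\pi$ given the other coordinates of $Y_{t+\sigma}$. Then $\wh\pi=\bar\pi K_\sigma$, that is, $\bar\pi-\wh\pi=(e^{q\sigma}-1)(\wh\pi-\mathsf u)$. Convexity gives $\langle\nabla\Phi(\wh\pi),\wh\pi-\mathsf u\rangle\ge0$, and therefore
\begin{equation}\label{eq:bregman}
\bE\,\mathsf D(\pi,\wh\pi)=\bE\Phi(\pi)-\bE\Phi(\wh\pi)-\bE\langle\nabla\Phi(\wh\pi),\bar\pi-\wh\pi\rangle\le\bE\Phi(\pi)-\bE\Phi(\wh\pi).
\end{equation}
In particular, $\varphi$ is nonincreasing.

Condition on the other coordinates of $y=Y_t$ and $a=Y_{t+\sigma}$. The event $y_i=a_i=b'$ has probability at most $\pi_{b'}$. On this event, the ratio of the two true scores at $(i,b)$ is $z_b/z_{b'}$. With true scores, coordinate $i$ thus contributes to $\Delta$ at most the mean of
\[
\sum_{b,b'}\pi_{b'}\,\psi(z_b/z_{b'})=\sum_{b,b'}\wh\pi_{b'}\big(\sqrt{z_b}-\sqrt{z_{b'}}\big)^2\le2\,\mathsf D(\pi,\wh\pi).
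\]
Each term of the loss is at least $s_{t+\sigma}\,\psi(s^\star_{t+\sigma}/s_{t+\sigma})$. With $\sigma=\sigma(\tau)$, the bounds \eqref{eq:psi} and \eqref{eq:bregman} then give
\[
\Delta(t,\tau)\le4\big(\varphi(t)-\varphi(t+\sigma)\big)+2\Gamma_t^3\,\veps_{t+\sigma}^2 .
\]

Divide by $\tau(t)$ and integrate. The map $t\mapsto t+\sigma(\tau(t))$ has derivative at least one and takes values in $[\delta,2T]$. The second term thus contributes at most $\poly\cdot\veps_\score^2\le1$.

For the first term, note that $0\le\tau'(t)\le1/8$. If $t\le t'\le t+2\tau(t)$, then $t\ge t'-2\tau(t')$ and $\tau(t)\ge\tau(t')/2$. For fixed $t'$, the integral of $1/\tau(t)$ over such $t$ is therefore at most $4$. Fubini's theorem for the measure $-\mathrm d\varphi$ bounds the contribution of the first term by $16\varphi(\delta)\lesssim n^2\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:depleted}}

Fix $1\le j\le J$, and let $\cG$ be generated by $a_0,\dots,a_j$ and $u_1,\dots,u_j$.

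\paragraph{Step 1: comparison with age zero.}
For $u\in\mathbb R$, let $\bP^u$ be the following admissible law. The variables $u_1,\dots,u_{j-1}$ are drawn as usual and $u_j=u$, but each level $l\le j$ uses the age $u_l-u$. In particular, $\lambda_j=\tau_j$ under $\bP^u$. We claim that every function $\Xi$ of $X$, $a_0,\dots,a_j$ and $u_1,\dots,u_j$ with $0\le\Xi\le\poly$ satisfies
\begin{equation}\label{eq:compare}
\bE\,\Xi\lesssim1+\ell\,\sup_u\bE^u\,\Xi .
\end{equation}

Fix $x$ and the anchors, and write $\mathbf u=(u_1,\dots,u_j)$. Let $\varpi(\mathbf u)=\sum_y\mu(x)K_t(x,y)\Pi_j$, where the sum runs over the strings $y$ compatible with the anchors. The joint density of $X$, the anchors and the ages is $\varpi(\mathbf u)\prod_l\zeta_l(u_l)$. Let $\varpi^{\mathsf{bad}}$ be the part of the sum on which $|V_j|>\Lambda_j/2$.

Suppose that no age is clipped. By \eqref{eq:aging} and Lemma~\ref{lem:law}(b), $\partial\log\varpi$ is the conditional mean of $-V_j$. Hence
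\[
|\partial\varpi|\le\tfrac12\Lambda_j\varpi+\poly\cdot\varpi^{\mathsf{bad}} .
\]
Except with negligible probability, $|u_l|\le u_*/2$ for all $l\le j$. In that case, write $u=u_j$ and let $\mathbf 1$ be the all-ones vector. No age is clipped on the segment from $\mathbf u-u\mathbf 1$ to $\mathbf u$, so Gr\"onwall's inequality gives
\[
\varpi(\mathbf u)\le e^{\Lambda_j|u|/2}\Big(\varpi(\mathbf u-u\mathbf 1)+\poly\int_{|w|\le u_*}\varpi^{\mathsf{bad}}(\mathbf u-w\mathbf 1)\diff w\Big).
\]
Next, $\zeta_j(u)e^{\Lambda_j|u|/2}\le\min\{\poly,1/|u|\}$. This bound does not depend on the anchors, and its integral over $|u|\le u_*$ is $O(\ell)$.

For fixed $u$ and $w$, the function $\varpi(\mathbf u-w\mathbf 1)\prod_{l<j}\zeta_l(u_l)$ is the density of $X$, the anchors and $u_1,\dots,u_{j-1}$ under the admissible law that uses the ages $u_l-w$. For $w=u$, this law is $\bP^u$. By Lemma~\ref{lem:envelope}, the terms involving $\varpi^{\mathsf{bad}}$ have negligible total mass. This proves \eqref{eq:compare}.

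\paragraph{Step 2: the best guess given the anchors.}
For $e\in S_j$, let $\bar s(e)=\bE[s(e)\mid\cG,\,e\in N]$. Enlarge $M_j$ by adding each $e\in M_{j-1}\setminus M_j$ independently with probability $(2\tau_j-\lambda_j)/(\lambda_{j-1}-\lambda_j)$, which lies in $[0,1]$ by \eqref{eq:lambda}. Let $a'$ be the resulting anchor, and let $s'$ be the guess made from it at time $t+\sigma(2\tau_j)$.

The enlarged set keeps each $e\in M_{j-1}$ with probability $2\tau_j/\lambda_{j-1}(e)$, so Lemma~\ref{lem:law}(d) applies to $a'$. Moreover, $a'$ is a function of $\cG$ and fresh randomness.

Let $\Psi(r)=r-1-\log r$. Then $\psi\le\Psi\lesssim\ell\,\psi$ on $[\Gamma^{-2},\Gamma^2]$. Also, $\bE\Psi(s/c)$ is minimized over constants $c$ at the mean of $s$. Applying this conditionally gives
\begin{equation}\label{eq:sbar}
\bE\sum_N\psi(s/\bar s)\le\bE\sum_N\Psi(s/s')\lesssim\ell\,\Delta(t,2\tau_j).
\end{equation}

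\paragraph{Step 3: reduction to a linear statistic.}
By Lemma~\ref{lem:law}(a), coordinate $i$ is unmarked with probability $w_i=\kappa/(\kappa+\sum_b\phi\lambda_j)$ given $(X,\cG)$. Let $w_i^0$ be the same expression with $\tau_j$ in place of $\lambda_j$. Both lie in $[1/2,1]$, and $|\log(w_i/w_i^0)|\le\Gamma/(7n)\le1/56$ by \eqref{eq:lambda}. For a slot $e\in S_j$ on coordinate $i$, \eqref{eq:tweedie} gives $\bar s(e)=\bE[w_i\phi(e)\mid\cG]/\bE[w_i\mid\cG]$. Define
\[
\wt s(e)\defn\frac{\bE[w_i^0\phi(e)\mid\cG]}{\bE[w_i^0\mid\cG]},\qquad\wt r\defn\wt s/\wh s_j .
\]
Then $|\log(\bar s/\wt s)|\le2\Gamma/(7n)$. Apply the first inequality of \eqref{eq:psi} twice, and use \eqref{eq:sbar} and the fact that $s/\bar s$ has conditional mean one on $N$. This gives
\begin{equation}\label{eq:reduce}
\cE_j\lesssim\ell\,\Delta(t,2\tau_j)+\Gamma^2+\bE\sum_{S_j}\psi(\wt r).
\end{equation}

Let $v=(\wt r-1)/(\wt r+1)$ and $|v|^2=\sum_{S_j}v^2$. The function $v$ is $\cG$-measurable, takes values in $[-1,1]$, and satisfies $v(\wt r-1)\ge\max\{v^2,\psi(\wt r)\}$. Put
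\[
H\defn\sum_{e=(i,b)\in S_j}w_i^0\,v(e)\Big(\frac{\phi(e)}{\wh s_j(e)}-1\Big),\qquad\Xi\defn\Big(H-\frac14|v|^2\Big)^+ .
\]
Then $\bE[H\mid\cG]\ge\frac12\sum_{S_j}v(\wt r-1)\ge\frac14|v|^2+\frac14\sum_{S_j}\psi(\wt r)$. Consequently,
\begin{equation}\label{eq:dual}
\bE\sum_{S_j}\psi(\wt r)\le4\,\bE\,\Xi .
\end{equation}

\paragraph{Step 4: the statistic at age zero.}
We now work under $\bP^u$, keeping $v$ the same function of the anchors and of $u_1,\dots,u_j$. Let $r=s/\wh s_j$ and $Q=\sum_N\psi(r)$. By Lemma~\ref{lem:law}(d), $\bE^uQ\le\Delta(t,\tau_j)$.

Under $\bP^u$, the conditional probability that $i$ is unmarked is $w_i^0$. So $H$ is the mean, given $(X,\cG)$, of
\[
\sum_Nv\,(r-1)+\xi,\qquad\text{where }\xi\defn\kappa\,(I^X-I)[v/\wh s_j].
\]
Since $|r-1|\le\psi(r)+2\sqrt{\psi(r)}$, the first sum is at most $\frac18|v|^2+9Q$.

By \eqref{eq:tweedie}, $I[v/\wh s_j]$ is the conditional mean of $I^X[v/\wh s_j]$ given the state. In mean square, it is therefore at least as close to $I^X[v/\wh s_j]$ as $O_j[v/\wh s_j]$ is. Parts (a) and (b) of Lemma~\ref{lem:law}, together with \eqref{eq:psi}, give
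\[
\bE^u[\xi^2\mid\cG]\lesssim\frac1{\tau_j}\,\bE^u\Big[\sum_{S_j}\frac{\phi\,v^2}{\wh s_j^{\,2}}\,\Big|\,\cG\Big]\lesssim\frac\Gamma{\tau_j}\,\bE^u\Big[\sum_Nr\,v^2\,\Big|\,\cG\Big]\lesssim\frac\Gamma{\tau_j}\,Z,
\]
where $Z\defn1+|v|^2+\bE^u[Q\mid\cG]$. Using $|\xi|\le Z/8+2\xi^2/Z$, we conclude that
\[
\bE^u\,\Xi\le\bE^u\Big[9Q+\frac{1+Q}8+\frac{2\xi^2}Z\Big]\lesssim\Delta(t,\tau_j)+\frac\Gamma{\tau_j}.
\]
The lemma follows from this bound, \eqref{eq:compare}, \eqref{eq:reduce}, \eqref{eq:dual} and $\Gamma^2\le\Gamma/\tau_j$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

In this section, let $L=C'\log d$, where $C'$ is a large constant depending on $C$, and let $w=L^2\sqrt{d/q}$. At all permitted times, $\Gamma_t\le q+1/t\le2d^C$.

\paragraph{The instance.}
Draw $r$ uniformly from $\{1,\dots,\lfloor d/2\rfloor\}$. Let $\mu$ be the empirical measure of $2^r$ independent uniform words $x_1,\dots,x_{2^r}\in\{1,2\}^d$. Let $p_t^0$ and $s_t^0$ be the marginals and the scores of the uniform law on $\{1,2\}^d$, which we call the null model. Put $\iota(x,y)=\log_2(K_t(x,y)/p_t^0(y))$.

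For fixed $(t,y)$, the function $\iota(x,y)$ is affine in $D\defn\#\{i:y_i\in\{1,2\}\setminus\{x_i\}\}$, with a slope of size at most $\log_2\Gamma_t\le L$. In the null model, $D$ is binomial given $Y_t=y$. Let $\bar D(t,y)$ and $\bar\iota(t,y)$ be the conditional means of $D$ and $\iota$. Call $(t,y)$ \emph{regular} if $\bar D(t,y)\le2d/q+L$.

The variable $\bar D(t,Y_t)$ is a sum of independent terms in $[0,1]$, with mean $d/\Gamma_t\le d/q$. Bernstein's inequality therefore gives two bounds in the null model:
\begin{equation}\label{eq:window}
\bP\big((t,Y_t)\text{ is not regular}\big)\le e^{-L/7},\qquad\bP\big(|\iota-\bar\iota|>w\mid Y_t=y\big)\le2e^{-L/7}\quad\text{for regular }(t,y).
\end{equation}
Call $(t,y)$ \emph{open} if it is regular, $r\le\bar\iota+2w$, and some codeword has $\iota(x_k,y)\ge\bar\iota-w$. The estimate returns the true score at open points and $s^0_t(y)$ elsewhere.

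\paragraph{Accuracy.}
Fix $r$ and $t$, and average over the codebook. Then $(X,Y_t)$ follows the null model. By \eqref{eq:window}, with probability at least $1-3e^{-L/7}$, the point $(t,Y_t)$ is either open, or regular with $r>\bar\iota+2w$.

Fix a point of the second kind and an entry $(i,c)$. We have
\[
\frac{p_t(y)}{p_t^0(y)}\,(s_t^\star-s_t^0)(y)_{i,c}=2^{-r}\sum_k2^{\iota(x_k,y)}\bigg(\frac{K_t(x_{k,i},c)}{K_t(x_{k,i},y_i)}-s_t^0(y)_{i,c}\bigg).
\]
The summands are independent and centered, and the last factor is at most $\Gamma_t$ in absolute value. Split each summand according to whether $\iota\le\bar\iota+w$, and center the two parts. The first part has variance at most $\Gamma_t^22^{\bar\iota+w}$, because $2^\iota$ has mean one. By \eqref{eq:window}, the second part has mean absolute value at most $4\Gamma_te^{-L/7}$. The displayed quantity thus has mean absolute value at most $\Gamma_t(2^{-w/2}+4e^{-L/7})$.

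Each term of the loss is at most $\Gamma_t^2|s_t-s_t^\star|\le\Gamma_t^3$. Summing over $y$ and over the entries gives $\bE\,\veps_t^2\lesssim qd\,\Gamma_t^3e^{-L/7}$. For large $C'$, Markov's inequality shows that the estimate meets the accuracy requirement with probability at least $0.99$.

\paragraph{Hiding.}
Fix $(t,y)$. Given $r$, Markov's inequality shows that some codeword has $\iota\ge\bar\iota-w$ with probability at most $2^{r-\bar\iota+w}$. Hence
\[
\bP\big((t,y)\text{ is open}\big)\le\bP\big(|r-\bar\iota|\le2w\big)+2^{-w}\lesssim w/d .
\]
Run the sampler with null answers for at most $Q=c_0d/w$ evaluations, where $c_0$ is a small absolute constant. Its queries and its output are then independent of the instance. With probability at least $0.9$, no query is open and the output is not a codeword. The real run agrees with this run until the first open query. So the real run outputs a codeword within $Q$ evaluations with probability at most $0.1$.

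Suppose that the expected number of evaluations were at most $Q/10$ on every accurate input. On each such input, the sampler would output a codeword within $Q$ evaluations with probability at least $0.8$. Since $0.99\cdot0.8>0.1$, this is a contradiction. The theorem follows because $Q=c_0\sqrt{qd}/L^2$. \qed

\end{document}
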